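# The Least Number of Nonconvex Variables for a System of Quadratic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposition algorithms for the problem

$$\min\{c(x,y):(x,y)\in\Omega,\ y\in G\},$$

where $\Omega$ is compact and convex and $G$ is the complement of an open convex set in $\mathbb R^n$, are designed for small $n$. We ask how small $n$ can be made by reformulation when any number of $x$-variables may be added. We answer this for the system $w=q(v)$, where $q$ is a nonzero quadratic map and $v$ ranges over a full-dimensional polytope.

Let $\nu$ be the noncommutative rank of the Hessians of $q$, and let $r$ be the codimension of their common kernel. If the distance from the solution set must be bounded by a multiple of the violation of $y\in G$, then the least $n$ is $\nu+1$ when $\nu=r$, and $\nu+2$ otherwise. If $\Omega$ and $G$ must also be semialgebraic, it is $r+1$, which can be arbitrarily larger. For a fixed system, however, polytopes of size $O(\log^2(1/\varepsilon))$ achieve $n=\nu+2$ up to an additive error $\varepsilon$.

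**Key words:** Global optimization, decomposition, reverse convex constraint, quadratic equations, error bounds, noncommutative rank.

## 1. Introduction

Let $\Omega$ be a compact convex subset of $\mathbb R^p\times\mathbb R^n$, let $G\subseteq\mathbb R^n$ have an open convex complement, and let $c$ be linear. For the problem

$$(P)\qquad \min\{c(x,y):(x,y)\in\Omega,\ y\in G\},$$

Horst and Thoai (1994) gave two algorithms whose global search is confined to the $y$-space. They brought d.c. programs and programs with a multiplicative constraint into this form by adding variables. The resulting number $n$ depends on the transformation chosen, so it is natural to ask for its least possible value.

A *formulation* of a nonempty compact set $D$ with $n$ *nonconvex variables* consists of sets $\Omega,G$ as above, with $p$ arbitrary, and an affine map $\pi$ such that

$$D=\pi(\{(x,y)\in\Omega:y\in G\}).$$

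It turns every linear program over $D$, with any additional convex constraints, into a problem (P). Since the iterates of a conical algorithm generally reach $G$ only in the limit, we also need an error bound. The formulation has *order* $\alpha\in(0,1]$ if, for some constant $L$,

$$\operatorname{dist}(\pi(x,y),D)\le L\operatorname{dist}(y,G)^\alpha\qquad\text{for all }(x,y)\in\Omega. \tag{1.1}$$

It is *semialgebraic* if $\Omega$ and $G$ are.

We study the sets

$$D_q=\{(v,w):v\in K,\ w=q(v)\},\qquad q_i(v)=v^TQ_iv\quad(i=1,\dots,s).$$

Every quadratically constrained quadratic program on $K$ whose matrices lie in the span of the $Q_i$ has a linear objective and linear constraints over $D_q$.

Put $B(v,v')=(v^TQ_iv')_{i=1}^s$ and $N=\bigcap_i\ker Q_i$. With $S,T$ ranging over linear subspaces, define

$$
\begin{aligned}
r&=\operatorname{codim}N,\\
\nu&=\min\{\operatorname{codim}S+\operatorname{codim}T:B(S,T)=0\},\\
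\tau&=\min\{\operatorname{codim}S:B(S,S)=0\}.
\end{aligned}
$$

Then $1\le\tau\le\nu\le\min\{r,2\tau\}$. The number $\nu$ is the *noncommutative rank* of $Q_1,\dots,Q_s$ (Fortin and Reutenauer, 2004). For rational data it is computable in polynomial time (Garg et al., 2020; Ivanyos, Qiao, and Subrahmanyam, 2018).

The usual d.c. formulation of $D_q$ takes $y=(\eta,t)$, where $\eta\in\mathbb R^r$ is the projection of $v$ along $N$ and $t$ is bounded. It imposes

$$\pm(q_i(v)-w_i)+M(|\eta|^2-t)\le0\quad(i=1,\dots,s),\qquad t\le|\eta|^2.$$

For large $M$ only the last constraint is nonconvex. This gives order 1 with $n=r+1$. We show that the least $n$ for order 1 is

$$\nu+1\quad\text{if }\nu=r,\qquad\qquad \nu+2\quad\text{if }\nu<r. \tag{1.2}$$

For example, the system $w_j=uv_j$ $(j=1,\dots,l)$ needs exactly four nonconvex variables for every $l\ge2$, whereas the usual formulation has $l+2$.

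Problems with few nonconvex variables are treated in Konno, Thach, and Tuy (1997). The closest earlier results known to us minimize a dimension within a prescribed kind of transformation. Hansen and Jaumard (1992) do this for the reduction of quadratic programs to bilinear ones. Pirani (2026) shows that the least number of curved directions of the first component in a smooth d.c. decomposition is the least rank of a constant positive semidefinite majorant of the Hessians. Our lower bounds apply to all formulations. Their starting point is the midpoint argument used by Lubin, Vielma, and Zadik (2022) to bound the number of integer variables. Other borrowed ideas are credited where they occur.

Section 2 reduces the question to an inequality for pairs of points. Section 3 proves (1.2) and treats smaller orders and semialgebraic formulations. Section 4 gives an approximate realization by polytopes, and Section 5 contains examples.

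The following assumptions are in force throughout.

(i) $K\subset\mathbb R^d$ is a polytope with nonempty interior.

(ii) The matrices $Q_i$ are symmetric and not all zero.

Norms are Euclidean. The letter $C$ denotes positive constants which may change from line to line. They depend only on the fixed data and on the formulation or code under discussion.

## 2. Formulations and Codes

### 2.1. A Midpoint Estimate

We first attach $n-1$ parameters to each feasible point. The parametrization by a boundary point plus a unit normal is that of Dudley (1974).

LEMMA 2.1. *Suppose that a compact set $D$ has a formulation of order $\alpha$ with $n\ge2$ nonconvex variables. Then there is a bounded map $\theta:D\to\mathbb R^{n-1}$ such that*

$$\operatorname{dist}\left(\tfrac12(\zeta+\zeta'),D\right)\le C|\theta(\zeta)-\theta(\zeta')|^{2\alpha}\qquad(\zeta,\zeta'\in D). \tag{2.1}$$

*If the formulation is semialgebraic, then $\theta$ can be taken semialgebraic.*

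*Proof.* Let $O=\mathbb R^n\setminus G$. If $O$ is empty, then $D$ is convex and we take $\theta=0$. Otherwise choose, for each $\zeta\in D$, a point $(x,y)\in\Omega$ with $y\in G$ and $\pi(x,y)=\zeta$. Let $\hat y$ be the point of $\operatorname{cl}O$ nearest to $y$. Then $y=\hat y+\sigma e$, where $\sigma\ge0$ and $e$ is a unit outer normal of $\operatorname{cl}O$ at $\hat y$. Put $z=\hat y+e$. These points $z$ form a bounded set. Primes will denote the objects belonging to $\zeta'$.

Both $\langle e,\hat y-\hat y'\rangle$ and $\langle e',\hat y'-\hat y\rangle$ are nonnegative. Hence

$$|z-z'|^2\ge|e-e'|^2+2\langle e,\hat y-\hat y'\rangle. \tag{2.2}$$

The halfspace $\{\xi:\langle e,\xi-\hat y\rangle\ge0\}$ lies in $G$. If $\langle e,e'\rangle\ge0$, it follows that

$$\operatorname{dist}\left(\tfrac12(y+y'),G\right)\le\max\left\{0,\langle e,\hat y-\tfrac12(y+y')\rangle\right\}\le\tfrac12\langle e,\hat y-\hat y'\rangle\le\tfrac14|z-z'|^2.$$

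Applying (1.1) to the midpoint of $(x,y)$ and $(x',y')$ gives (2.1) with $z$ in place of $\theta$. If $\langle e,e'\rangle<0$, then $|z-z'|\ge1$ by (2.2), and the same inequality holds because $D$ is bounded.

It remains to remove one coordinate. Give $\zeta$ a label $(i,\pm)$ such that $\pm e_i\ge n^{-1/2}$, and let $\bar z$ be $z$ with coordinate $i$ deleted. We have $\langle e,z'-z\rangle\le0$ and $\langle e',z-z'\rangle\le0$. For points with the same label, these inequalities give

$$|z_i-z_i'|\le\sqrt n\,|\bar z-\bar z'|.$$

Let $\theta(\zeta)$ be $\bar z$ plus a vector depending only on the label. Choose these $2n$ vectors so that points with different labels have images at distance at least 1. Then (2.1) holds for all pairs.

For a semialgebraic formulation, all choices can be made semialgebraically, by definable choice (van den Dries, 1998). □

### 2.2. Codes

A *code of order $\alpha$ in $\mathbb R^m$* is a bounded map $\theta:K\to\mathbb R^m$, not necessarily continuous, such that

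$$|q(v-v')|\le C|\theta(v)-\theta(v')|^{2\alpha}\qquad(v,v'\in K). \tag{2.3}$$

By continuity of $q$, this inequality extends to pairs in the closure of the graph of $\theta$.

THEOREM 2.2. *Every formulation of $D_q$ has $n\ge2$. For $n\ge2$, a formulation of order $\alpha$ with $n$ nonconvex variables exists if and only if there is a code of order $\alpha$ in $\mathbb R^{n-1}$. The same equivalence holds for semialgebraic formulations and codes.*

*Proof.* For every convex combination we have

$$\sum_j\lambda_jq(v^j)-q\Big(\sum_j\lambda_jv^j\Big)=\tfrac12\sum_{j,k}\lambda_j\lambda_k\,q(v^j-v^k). \tag{2.4}$$

Since $q$ is Lipschitz on $K$, we also have

$$\operatorname{dist}((v,w),D_q)\le|w-q(v)|\le C\operatorname{dist}((v,w),D_q)\qquad(v\in K). \tag{2.5}$$

By (2.4), a convex subset of $D_q$ projects to a convex set $A\subseteq K$ with $q=0$ on $A-A$. Such a set has volume zero. If $n\le1$, then $G$, and hence $D_q$, would be a union of at most two convex sets, which is impossible.

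By (2.4) and (2.5), the map of Lemma 2.1, regarded as a function of $v$, is a code.

Conversely, let $\Gamma$ be the closure of the graph of a code. Put $x=(v,w)$, $y=(\eta,t)$, $\pi(x,y)=x$, and

$$\Omega=\operatorname{conv}\{(v,q(v),\eta,|\eta|^2):(v,\eta)\in\Gamma\},\qquad G=\{(\eta,t):t\le|\eta|^2\}. \tag{2.6}$$

The set $\Omega$ is compact. Its generating points satisfy $y\in G$, and their images cover $D_q$.

Write any point of $\Omega$ as a convex combination of generating points. Apply (2.4) to $q$ and to $|\cdot|^2$. With Jensen's inequality this gives

$$|w-q(v)|\le C\sum_{j,k}\lambda_j\lambda_k|\eta^j-\eta^k|^{2\alpha}\le C(t-|\eta|^2)^\alpha\le C\operatorname{dist}(y,G)^\alpha.$$

The last step holds because $t-|\eta|^2$ is Lipschitz on bounded sets and nonpositive on $G$. Thus (2.6) is a formulation of order $\alpha$. It is semialgebraic if the code is, by the theorems of Carathéodory and Tarski–Seidenberg. □

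## 3. The Number of Nonconvex Variables

### 3.1. Two Subspaces

Call a pair $(S,T)$ of subspaces *annihilating* if $B(S,T)=0$. Its *value* is $\operatorname{codim}S+\operatorname{codim}T$, and it is *optimal* if this value is $\nu$. The following lattice argument is standard in the theory of noncommutative rank.

LEMMA 3.1. *There is an optimal pair $(U,W)$ such that $U\subseteq S$ for every optimal pair $(S,T)$. It satisfies*

$$U\subseteq W=\{v:B(U,v)=0\}.$$

*Moreover, $W=\mathbb R^d$ if and only if $\nu=r$.*

*Proof.* If $(S,T)$ and $(S',T')$ are optimal, then $(S\cap S',T+T')$ and $(S+S',T\cap T')$ are annihilating, and their values sum to $2\nu$. Hence both are optimal. An optimal pair $(U,W)$ with $\dim U$ least therefore has the first property. Optimality gives the formula for $W$. Since $(W,U)$ is also optimal, $U\subseteq W$.

If $W=\mathbb R^d$, then $U\subseteq N$, so that $\nu=\operatorname{codim}U\ge r$ and hence $\nu=r$. If $\nu=r$, then $(N,\mathbb R^d)$ is optimal. Thus $U\subseteq N$ and $W=\mathbb R^d$. □

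Take the orthogonal decomposition

$$\mathbb R^d=V_0\oplus V_1\oplus V_2,\qquad V_0=U,\qquad V_0\oplus V_1=W,$$

and put $d_i=\dim V_i$. Then

$$\nu=d_1+2d_2,\qquad\text{and}\qquad d_2>0\iff\nu<r.$$

We use coordinates adapted to this decomposition, and say that those belonging to $V_i$ have *type $i$*. Since $B(U,W)=0$, every monomial of $q$ either contains a coordinate of type 2 or is a product of two coordinates of type 1.

Translating and dilating $K$ replaces $D_q$ by an affinely equivalent set. We may therefore assume that $K\subseteq[0,1]^d$.

### 3.2. Upper Bounds

The next construction adapts the familiar Hölder maps from Cantor sets onto cubes (cf. Balka and Keleti, 2023). Coordinates of type 2 are read twice as fast as those of type 1, and those of type 0 are omitted.

THEOREM 3.2. *If $m>\alpha\nu$, then there is a code of order $\alpha$ in $\mathbb R^m$.*

*Proof.* Fix a binary expansion of each coordinate of $v\in K$. Form a sequence $\delta_0,\delta_1,\dots$ in rounds of $\nu$ digits. Round $j=1,2,\dots$ lists, in a fixed order, digit $j$ of every coordinate of type 1 and digits $2j-1,2j$ of every coordinate of type 2. Put

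$$\beta=2^{-m/(\alpha\nu)}<\tfrac12,\qquad \theta_l(v)=\sum_{i\ge0}\beta^i\delta_{im+l}\quad(l=0,\dots,m-1).$$

If $v$ and $v'$ have the same sequence, then $q(v-v')=0$. Otherwise let $k=im+l$ be the first index at which their sequences differ. Then

$$|\theta_l(v)-\theta_l(v')|\ge\beta^i\Big(1-\frac\beta{1-\beta}\Big)\ge(1-2\beta)\,2^{-k/(\alpha\nu)}.$$

The first $j=\lfloor k/\nu\rfloor$ rounds agree. Hence the coordinates of $v-v'$ of types 1 and 2 are bounded in absolute value by $2^{-j}$ and $4^{-j}$, respectively. It follows that $|q(v-v')|\le C4^{-k/\nu}$, which proves (2.3). □

### 3.3. Lower Bounds

We estimate the volume of a set on whose differences $q$ is small. Estimates of this general kind occur in harmonic analysis (cf. Gressman, 2019). Here we also need to know the extent of such a set along $V_2$ when its volume is nearly maximal. Let $P$ be the orthogonal projection onto $V_2$.

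LEMMA 3.3. *Let $\varepsilon>0$, and let $A\subseteq K$ be a nonempty measurable set with $|q(v-v')|\le\varepsilon$ for all $v,v'\in A$. Put $h=\operatorname{diam}P(A)$. Then, with the convention $h^0=1$,*

$$\operatorname{vol}A\le C\varepsilon^{d_1/2}h^{d_2}, \tag{3.1}$$

$$h\operatorname{vol}A\le C\varepsilon^{\nu/2+1}. \tag{3.2}$$

*In particular, $\operatorname{vol}A\le C\varepsilon^{\nu/2}$. The constants do not depend on $A$ or $\varepsilon$.*

*Proof.* We may assume that $\operatorname{vol}A>0$. Let $M=\operatorname{cl}\operatorname{conv}(A-A)$. The identity

$$2B(v^1-v^2,v^3-v^4)=q(v^1-v^4)+q(v^2-v^3)-q(v^1-v^3)-q(v^2-v^4)$$

shows that $|B|\le2\varepsilon$ on $M\times M$. By John's theorem there is an ellipsoid $E$, centered at the origin, with $E\subseteq M\subseteq\sqrt d\,E$.

Let $E_0=E\cap U$, let $E_1$ be the orthogonal projection of $E\cap W$ onto $V_1$, and let $E_2=P(E)$. Write $E$ as the image of the unit ball under a block triangular matrix preserving $U$ and $W$. The three diagonal blocks map unit balls onto $E_0,E_1,E_2$. Hence

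$$\operatorname{vol}A\le C\operatorname{vol}E_0\,\operatorname{vol}E_1\,\operatorname{vol}E_2. \tag{3.3}$$

Here $E_i$ is measured in $V_i$, and a zero-dimensional factor equals 1. Since $B(U,W)=0$, we still have $|B|\le2\varepsilon$ on $E_1\times E_1$ and on $E_0\times E_2$.

We first estimate $E_1$, assuming $d_1>0$. If $S,T\subseteq V_1$ and $B(S,T)=0$, then $(U+S,U+T)$ is annihilating. Its value is at least $\nu$, which gives

$$\dim S+\dim T\le d_1.$$

By Hall's marriage theorem, every orthonormal basis $(e_i)$ of $V_1$ therefore admits a permutation $\sigma$ with $B(e_i,e_{\sigma(i)})\ne0$ for all $i$. The set of orthonormal bases is compact. Thus $\sigma$ can be chosen so that $|B(e_i,e_{\sigma(i)})|\ge\gamma$ for all $i$, with $\gamma>0$ independent of the basis.

Apply this to the axes of $E_1$. Its semiaxes $a_i$ satisfy $a_ia_{\sigma(i)}\le2\varepsilon/\gamma$. Multiplying these inequalities gives

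$$\operatorname{vol}E_1\le C\varepsilon^{d_1/2}. \tag{3.4}$$

Since $E_0\subseteq K-K$ and $E_2$ lies in a ball of radius $h$, inequality (3.1) follows.

For (3.2) we may assume that $d_2>0$. Then $d_0>0$ by the formula for $W$. Suppose that $S\subsetneq U$, $T\subseteq V_2$ and $B(S,T)=0$. The pair $(S,W+T)$ is annihilating, but by Lemma 3.1 it is not optimal. Therefore

$$\dim S+\dim T\le d_0-1. \tag{3.5}$$

Take orthonormal bases $(e_i)$ of $U$ and $(f_j)$ of $V_2$. Join $j$ to $i\le d_0-1$ when $B(e_i,f_j)\ne0$. Applied to a set of vectors $f_j$ and their common non-neighbors, (3.5) is Hall's condition. Thus there is an injection

$$\sigma:\{1,\dots,d_2\}\to\{1,\dots,d_0-1\}$$

with $|B(e_{\sigma(j)},f_j)|\ge\gamma'$. By compactness, $\gamma'>0$ can again be taken independent of the bases.

Use the axes of $E_0$, with semiaxes $a_1\ge\dots\ge a_{d_0}$, and those of $E_2$, with semiaxes $b_j$. Then $a_{\sigma(j)}b_j\le C\varepsilon$. All $a_i$ are bounded, and the index $d_0$ is unmatched. Consequently

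$$\operatorname{vol}E_0\,\operatorname{vol}E_2\le C\varepsilon^{d_2}a_{d_0}. \tag{3.6}$$

Finally, by the formula for $W$, the function $f\mapsto\max\{|B(u,f)|:u\in U,\ |u|=1\}$ is a norm on $V_2$. The ellipsoid $E_0$ contains the ball of radius $a_{d_0}$ in $U$, while $E_2$ contains a vector of length at least $h/\sqrt d$. Hence $a_{d_0}h\le C\varepsilon$. Together with (3.3), (3.4) and (3.6), this proves (3.2).

The last assertion follows from (3.1) if $h\le\varepsilon$, and from (3.2) otherwise. □

The second part of the next proof uses a density-point argument of the kind known from the borderline case of Sard's theorem (Bates, 1993).

THEOREM 3.4. *If there is a code of order $\alpha$ in $\mathbb R^m$, then $m\ge\alpha\nu$. If, in addition, $\nu<r$ and $\alpha>1/2$, then $m>\alpha\nu$.*

*Proof.* Replace $\theta(v)$ by the lexicographically least point over $v$ in the closure of the graph. This gives a Borel code. Let $\mu$ be the image under $\theta$ of Lebesgue measure on $K$, and put

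$$A(\eta,\rho)=\{v\in K:|\theta(v)-\eta|\le\rho\}.$$

Lemma 3.3 applies to this set with $\varepsilon=C\rho^{2\alpha}$. Hence

$$\operatorname{vol}A(\eta,\rho)\le C\rho^{\alpha\nu}. \tag{3.7}$$

For $\rho\le1$, the set $\theta(K)$ is covered by $C\rho^{-m}$ balls of radius $\rho$. Thus $0<\operatorname{vol}K\le C\rho^{\alpha\nu-m}$, and letting $\rho\to0$ gives $m\ge\alpha\nu$.

Now suppose that $m=\alpha\nu$, $d_2>0$ and $2\alpha>1$. By (3.7), the nonzero measure $\mu$ is absolutely continuous. By Lebesgue's differentiation theorem, there are $\lambda>0$ and a set $F\subset\mathbb R^m$ of positive Lebesgue measure such that

$$\operatorname{vol}A(\eta,\rho)\ge\lambda\rho^m\qquad(\eta\in F,\ 0<\rho\le\lambda). \tag{3.8}$$

From (3.2) we obtain

$$\operatorname{diam}P(A(\eta,\rho))\le C\rho^{2\alpha}\qquad(\eta\in F,\ 0<\rho\le\lambda). \tag{3.9}$$

Let $\eta^*\in F$ be a density point of $F$, and fix an integer $k\ge1$. For sufficiently small $\rho\le\lambda/4$, every point within distance $\rho$ of $\eta^*$ is within distance $\rho/k$ of a point of $F$.

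Take $v,v'\in A(\eta^*,\rho)$, and divide the segment $[\theta(v),\theta(v')]$ into $2k$ equal parts. Choose $\eta^0,\dots,\eta^{2k}\in F$ within distance $\rho/k$ of the successive division points. By (3.8) we can choose $v^j\in A(\eta^j,\rho/k)$, with $v^0=v$ and $v^{2k}=v'$. Both $v^j$ and $v^{j+1}$ lie in $A(\eta^j,4\rho/k)$. Summing (3.9) along this chain gives

$$\operatorname{diam}P(A(\eta^*,\rho))\le Ck^{1-2\alpha}\rho^{2\alpha}.$$

Now (3.8) and (3.1) yield

$$\lambda\rho^m\le C\rho^{\alpha d_1}\big(k^{1-2\alpha}\rho^{2\alpha}\big)^{d_2}=Ck^{-(2\alpha-1)d_2}\rho^m,$$

where $C$ is independent of $k$ and $\rho$. This is false for large $k$. □

### 3.4. The Main Result

THEOREM 3.5. **a.** *The least number of nonconvex variables in a formulation of $D_q$ of order 1 is $\nu+1$ if $\nu=r$, and $\nu+2$ if $\nu<r$.*

**b.** *For $2\le n\le\nu+1$, the supremum of the orders of formulations of $D_q$ with $n$ nonconvex variables is $(n-1)/\nu$.*

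*Proof.* By Theorem 2.2 it suffices to consider codes in $\mathbb R^m$, where $m=n-1$. Projection along $N$ is a code of order 1 with $m=r$, and Theorem 3.2 supplies one with $m=\nu+1$. Theorem 3.4 excludes $m<\nu$, and also excludes $m=\nu$ when $\nu<r$. This proves a. Part b follows directly from Theorems 3.2 and 3.4. □

COROLLARY. *For rational matrices $Q_i$, the least number of nonconvex variables for order 1 can be computed in polynomial time.*

REMARK. **(a)** For $\alpha<1$, we decide the boundary case $n-1=\alpha\nu$ in general only when $\nu<r$ and $\alpha>1/2$.

**(b)** The upper bounds can be used for quadratic inequalities as well, by imposing linear constraints on $w$. The lower bounds concern the set $D_q$. A one-sided system may need fewer nonconvex variables.

### 3.5. Semialgebraic Formulations

The code of Theorem 3.2 takes its values in a Cantor set. The next result shows that no semialgebraic formulation of order 1 improves on $r+1$.

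THEOREM 3.6. *The least number of nonconvex variables in a semialgebraic formulation of $D_q$ of order $\alpha$ is $\tau+1$ for $0<\alpha\le1/2$, and $r+1$ for $1/2<\alpha\le1$.*

*Proof.* A code of a given order is also a code of every smaller order. Projection along $N$ is a linear code of order 1 in $\mathbb R^r$. If $B(S,S)=0$, then $|q(h)|\le C\operatorname{dist}(h,S)$ on $K-K$. Hence projection along a largest such $S$ is a linear code of order $1/2$ in $\mathbb R^\tau$.

Conversely, a semialgebraic code $\theta$ in $\mathbb R^m$ is of class $C^1$, with derivative of constant rank, on some open ball in $K$ (cf. van den Dries, 1998). Let $v^0$ be the center of this ball. The level set of $\theta$ through $v^0$ in the ball is a $C^1$ manifold $M$. Its tangent space $T$ at $v^0$ has codimension at most $m$.

By (2.3), $q(v-v^0)=0$ for $v\in M$. Hence $q=0$ on $T$, so that $B(T,T)=0$ and $m\ge\tau$.

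If $\alpha>1/2$, take $v\in M$ and $h\in\mathbb R^d$. As $t\to0$,

$$|2tB(v-v^0,h)+t^2q(h)|=|q(v+th-v^0)|\le C|\theta(v+th)-\theta(v)|^{2\alpha}=o(|t|).$$

Thus $v-v^0\in N$ for every $v\in M$. It follows that $T\subseteq N$ and $m\ge r$. Theorem 2.2 completes the proof. □

## 4. Implementation by Polytopes

The obstruction in Theorem 3.6 disappears if a small additive error is accepted. The idea of forcing binary digits by one low-dimensional nonconvex function comes from the hardness proofs of Pardalos and Vavasis (1991) and Matsui (1996). The recursion below is related to the sawtooth relaxations of Beach, Hildebrand, and Huchette (2022).

THEOREM 4.1. *Let $n=\nu+2$, and let $G$ be as in (2.6). For every integer $J\ge1$ there are a polytope $\Omega_J$, described by $O(J^2)$ variables and linear constraints, and an affine map $\pi$ with the following properties.*

**a.** *Every point of $D_q$ is the image of a point $(x,y)\in\Omega_J$ with $y\in G$.*

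**b.** *For all $(x,y)\in\Omega_J$, we have $|y|\le C$ and*

$$\operatorname{dist}(\pi(x,y),D_q)\le C\big(\operatorname{dist}(y,G)+4^{-J}\big).$$

*All constants depend only on $q$ and $K$.*

*Proof.* Put $m=\nu+1$ and $\beta=2^{-m/\nu}<1/2$. Introduce a variable $\delta_k\in[0,1]$ for each digit in the first $J$ rounds of the proof of Theorem 3.2. Let $j(k)$ be its round, and put

$$\Delta=\sum_k4^{-j(k)}\delta_k(1-\delta_k).$$

We first arrange that the violation of $y\in G$ controls $\Delta$. Fix $l\in\{0,\dots,m-1\}$, and let $\delta_{im+l}$ $(0\le i<I)$ be the digits with index congruent to $l$ modulo $m$. Introduce $g_0,\dots,g_I\in[-1,1]$ with $g_I=0$. Write $R_i=1-\beta+\beta g_{i+1}$, so that $1-2\beta\le R_i\le1$, and impose

$$R_i-g_i\ge(1-2\beta)(1-\delta_{im+l}),\qquad R_i+g_i\ge(1-2\beta)\delta_{im+l}. \tag{4.1}$$

Set

$$\eta_l=g_0,\qquad t_l=\sum_{i<I}\beta^{2i}(R_i^2-\beta^2g_{i+1}^2).$$

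The quadratic terms cancel, so $t_l$ is affine in the $g_i$. Moreover,

$$t_l-\eta_l^2=\sum_{i<I}\beta^{2i}(R_i^2-g_i^2).$$

Do this for every $l$, and put $t=\sum_lt_l$ and $y=(\eta,t)$. Then $|y|\le C$. For $k=im+l$ we have $\beta^{2i}\ge4^{-k/\nu}\ge4^{-j(k)}$. Multiplying the two inequalities in (4.1) therefore gives

$$(1-2\beta)^2\Delta\le t-|\eta|^2\le C\operatorname{dist}(y,G). \tag{4.2}$$

If all digits are binary, the recursive choice $g_i=(2\delta_{im+l}-1)R_i$ satisfies (4.1) and gives $t=|\eta|^2$.

Next impose $v\in K$, and write each coordinate of $v$ as a convex combination of variables in $[0,1]$, which we call atoms:

- A coordinate of type 1 has its $J$ digits, with coefficients $2^{-1},\dots,2^{-J}$, and a remainder with coefficient $2^{-J}$.
- A coordinate of type 2 has its $2J$ digits, with coefficients $2^{-1},\dots,2^{-2J}$, and a remainder with coefficient $4^{-J}$.
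- A coordinate of type 0 is itself an atom.

Expand $q(v)$ in the atoms. Replace each product $aa'$ by a new variable $z$ subject to the inequalities of McCormick (1976),

$$\max\{0,a+a'-1\}\le z\le\min\{a,a'\}.$$

These imply $|z-aa'|\le\min\{a(1-a),a'(1-a')\}$. Let $w$ be the resulting linear expression, and put $\pi(x,y)=(v,w)$. The description has size $O(J^2)$. Choosing binary digits and exact products proves a.

For a monomial containing a coordinate of type 2, estimate each product error by the atom of that coordinate. A digit from round $j$ then receives total weight at most $2\cdot4^{-j}$, and the remainder receives weight $4^{-J}$.

For a product of two coordinates of type 1, use the atom with the larger coefficient. The atoms of one such coordinate with coefficients at most $2^{-j}$ have total coefficient $2^{1-j}$. Hence a digit from round $j$ receives weight at most $C4^{-j}$, and a remainder receives weight at most $C4^{-J}$.

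Consequently $|w-q(v)|\le C(\Delta+4^{-J})$, and b follows from (4.2). □

## 5. Illustrative Examples

### 5.1. Products along the Edges of a Graph

Consider the system $w_{ij}=v_iv_j$, where $ij$ runs over the edges of a simple graph on $d$ vertices, none of them isolated. Here $r=d$. If $q$ vanishes on a subspace, the support of a generic vector of that subspace is an independent set. Hence $\tau$ is the vertex cover number.

Let $\tau^*$ be the fractional vertex cover number. We claim that $\nu=2\tau^*$. There is an optimal fractional cover $\omega$ with values in $\{0,\frac12,1\}$ (cf. Schrijver, 2003). The coordinate subspaces belonging to $\{i:\omega_i=0\}$ and $\{i:\omega_i\le\frac12\}$ form an annihilating pair of value $2\tau^*$.

Conversely, a basic optimal fractional matching is supported on disjoint edges and odd cycles which cover $2\tau^*$ vertices. Their adjacency matrix has rank $2\tau^*$. It lies in the span of the matrices of the system, so its rank is at most $\nu$.

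Thus order 1 requires exactly $d+1$ nonconvex variables if the graph has a fractional perfect matching, and exactly $2\tau^*+2$ otherwise. In contrast, finding the least number for semialgebraic formulations of order $1/2$ contains the vertex cover problem and is NP-hard.

For the complete bipartite system $w_{ij}=u_iv_j$, with $u\in\mathbb R^k$, $v\in\mathbb R^l$ and $l>k\ge1$, we obtain the following values.

| Requirement | Least $n$ |
|---|---|
| Some positive order | $2$ |
| Semialgebraic, order $1/2$ | $k+1$ |
| Order 1 | $2k+2$ |
| Semialgebraic, order 1 | $k+l+1$ |

### 5.2. The Vector Product

The noncommutative rank in (1.2) cannot be replaced by the largest rank in the span of the $Q_i$. For $q(u,v)=u\times v$ on $\mathbb R^3\times\mathbb R^3$, that largest rank is 4.

Here $\sum_iQ_i^2=\frac12I$. Let $(S,T)$ be annihilating, and let $P_S$ and $P'$ be the orthogonal projections onto $S$ and the orthogonal complement of $T$. In the Frobenius norm,

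$$\tfrac12\dim S=\sum_i\|Q_iP_S\|^2=\sum_i\|P'Q_iP_S\|^2\le\sum_i\|P'Q_i\|^2=\tfrac12\operatorname{codim}T.$$

Hence $\nu=r=6$, and order 1 requires exactly seven nonconvex variables.

### 5.3. A Multiplicative Constraint

Lemma 2.1 also applies to the set

$$D=\{u\in Y:u_1u_2\cdots u_k\le1\},\qquad k\ge2,$$

for which Horst and Thoai (1994) use $k$ nonconvex variables. Let $Y$ be a box in the open positive orthant whose interior meets the hypersurface $\Sigma=\{u:\prod_iu_i=1\}$.

The function $\sum_i\log u_i$ is Lipschitz and strongly concave on $Y$. Therefore

$$|u-u'|^2\le C\operatorname{dist}\left(\tfrac12(u+u'),D\right)\qquad(u,u'\in\Sigma\cap Y).$$

In particular, $D$ is not a union of two convex sets, so every formulation has $n\ge2$. For a formulation of order 1, Lemma 2.1 gives $|u-u'|\le C|\theta(u)-\theta(u')|$ on $\Sigma\cap Y$. This $(k-1)$-dimensional set is thus a Lipschitz image of a subset of $\mathbb R^{n-1}$, which forces $n\ge k$. No formulation of $D$ of order 1 has fewer nonconvex variables than theirs.
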